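# A SHORT PROOF OF HOLDEN'S THEOREM ON THE METROPOLIS–HASTINGS ALGORITHM, WITH A CORRECTED CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holden (1996) states that the Metropolis–Hastings algorithm converges geometrically in the relative supremum norm if the states are connected by a uniform system of paths, and that otherwise some initial density has constant error. We prove the first statement briefly, with the same rate and integration conventions. The second is false as printed, as two examples show. Under Holden's boundedness assumption, we give a short proof of a corrected converse, whose hypothesis concerns only the number and quality of the jumps. We also show that constant error occurs exactly when the strong Doeblin condition fails. For full-dimensional proposals the printed converse is recovered under two further assumptions, neither of which can be dropped.

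*Key words and phrases.* Metropolis–Hastings algorithm, relative supremum norm, Doeblin condition.

**1. Introduction.** This note concerns the main theorem of Holden (1996). Let $p^i$ be the density after $i$ iterations of the Metropolis–Hastings algorithm with target $f$. The theorem says that $\sup|p^i/f-1|$ contracts at an explicit rate if every pair of states is connected by paths of a common length which satisfy two conditions. The first bounds the generation function from below along the paths. The second bounds the size of the intermediate domains from below. The theorem adds that if no such paths exist, then some $p^0$ has the same positive error at every iteration.

The convergence statement is proved here at full strength. The converse cannot be, since it is false as printed. Its original proof examines only the first condition, and the second is covered by an incorrect remark. The initial density in that proof also depends on the number of iterations considered. We prove the converse which that argument aims at: under Holden's boundedness assumption, the error can stay constant whenever the first condition fails to connect the states in a bounded number of jumps.

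For an independent proposal, the convergence result goes back to Mengersen & Tweedie (1996). The step from a minorization to a contraction is Doeblin's classical argument; see Roberts & Rosenthal (2004). The closest later work is Holden (2000). It derives convergence in the relative supremum norm from the strong Doeblin condition, and proves equivalence under detailed balance and a continuity assumption. I describe that paper from memory and have not seen the journal version, Holden (1998), so all criticism here refers to the 1996 text.

Related equivalences for uniform ergodicity are in Meyn & Tweedie (1993, Chapter 16) and Rudolf (2012). Reversibility is used to obtain a minorization by the target in Roberts & Rosenthal (1998) and Łatuszyński, Roberts & Rosenthal (2013), and Section 6 borrows this idea. That section also uses the Lebesgue decomposition of the iterates, which Forré (2026) applies to convergence in total variation.

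The main simplification is in the converse. Two-valued initial errors and the estimate for poor jumps are Holden's devices. Here we first test the algorithm on *every set of probability one half*. Either one such set gives constant error for all time, or all of them are uniformly accessible, and then the paths exist. No case analysis, limiting initial density, continuity, spectral theory or theory of small sets is needed. The proof is complete at the end of Section 4. Sections 5 and 6 examine the printed converse.

**2. The algorithm and its paths.** Let $f$ be a positive probability density on a Borel set $\Omega\subset\mathbb R^n$. Write
$$\pi(dx)=f(x)\,dx,\qquad \pi(g)=\int g\,d\pi,\qquad \langle g,h\rangle=\pi(gh),\qquad \|g\|=\sup_{x\in\Omega}|g(x)|.$$
All given functions and kernels are Borel measurable.

From the state $y$, the algorithm proposes $x$ with law $q(x\mid y)\,m_y(dx)$. It accepts with probability $\min\{1,f(x)q(y\mid x)/(f(y)q(x\mid y))\}$. Put $\Omega(y)=\{x: q(x\mid y)>0\}$.

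In the *full-dimensional case*, $m_y$ is Lebesgue measure on $\Omega$. It may also be Lebesgue measure on a set of lower dimension, such as the coordinate lines through $y$. As the acceptance rule presupposes, $dy\,m_y(dx)$ is symmetric in $x$ and $y$. With the symmetric function
$$K(x,y)=\min\left\{\frac{q(x\mid y)}{f(x)},\frac{q(y\mid x)}{f(y)}\right\},$$
the transition kernel is
$$P(y,dx)=K(x,y)f(x)\,m_y(dx)+r(y)\,\delta_y(dx),\tag{1}$$
where $r(y)$ is the rejection probability. A pair with $K(x,y)\ge a$ is called an *$a$-jump*.

A *path system* consists of a length $s\ge1$, positive constants $a_j,b_j$, and, for each pair $x^0,x^s\in\Omega$, sets $D_j(x^{j+1})\subset\Omega(x^{j+1})$ for $j=s-1,\dots,0$. The points $x^j$ range successively over these sets, and $D_0(x^1)=\{x^0\}$. Holden's two conditions are
$$K(x^j,x^{j+1})\ge a_j\quad\text{for }x^j\in D_j(x^{j+1}),\qquad 0\le j\le s-1,\tag{2}$$
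$$\int_{D_j(x^{j+1})}f(x^j)\,dx^j\ge b_j,\qquad 1\le j\le s-1.\tag{3}$$

As in Holden (1996), the measure $dx^j$ on $D_j$ is the one left when the integration over $x^0$ is moved outermost. That is, the sets depend measurably on their arguments, and for $F\ge0$,
$$\int m_{x^s}(dx^{s-1})\cdots\int m_{x^1}(dx^0)\,F\ \ge\ \int_\Omega dx^0\int_{D_{s-1}(x^s)}dx^{s-1}\cdots\int_{D_1(x^2)}dx^1\,F.\tag{4}$$
In the full-dimensional case this is Tonelli's theorem. For coordinate updates it is Tonelli's theorem in the separate coordinates. There, a jump that gives a coordinate its final value contributes that coordinate to $dx^0$, and leaves a finite sum over $D_j$. The original proof makes the same exchange, and it is what gives (3) its meaning in lower dimension.

**3. The evolution of the relative error.** Put $R^i=p^i/f-1$, so that $\pi(R^i)=0$.

LEMMA. *For $g,h\ge0$ we have $\langle Pg,h\rangle=\langle g,Ph\rangle$. Moreover, $R^{i+1}=PR^i$.*

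PROOF. By (1), the measure $\pi(dy)P(y,dx)$ is symmetric, which is the first claim. Hence $\int g\,p^{i+1}dx=\langle Pg,p^i/f\rangle=\langle g,P(p^i/f)\rangle$ for all $g\ge0$. Thus $p^{i+1}=f\,P(p^i/f)$. Now use $P1=1$. □

Like Holden, we use this version of $p^{i+1}$ at every point. Taking $h=1$ also gives $\pi P=\pi$.

**4. Convergence for a general generation function.** We say that $p^0$ has *constant error* $\epsilon$ if $\|R^j\|=\epsilon$ for all $j\ge0$.

THEOREM. (a) *Assume that a path system exists, and put $c=a_0\prod_{j=1}^{s-1}a_jb_j$. Then $c\in(0,1]$, and for all $p^0$ and $i$,*
$$\|R^{i+s}\|\le(1-c)\,\|R^i\|.\tag{5}$$

(b) *Assume that $M=\sup_y\int_{\Omega(y)}f\,dm_y$ is finite. Assume also that there are no $a>0$ and $s$ such that any two states are joined by at most $s$ successive $a$-jumps. Then for each $\epsilon\in(0,1]$ some $p^0$ has constant error $\epsilon$.*

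PROOF. (a) Let $g\ge0$ and $x^s=y$. Discard the rejections in (1) and apply (4). Then use (2) and (3), starting with the innermost integral:
$$P^sg(y)\ge\int_\Omega dx^0\,g(x^0)\int_{D_{s-1}}dx^{s-1}\cdots\int_{D_1}dx^1\prod_{j=0}^{s-1}K(x^j,x^{j+1})f(x^j)\ge c\,\pi(g).$$
This is the *strong Doeblin condition*
$$P^s(y,\cdot)\ge c\,\pi\qquad\text{for all }y\in\Omega.\tag{6}$$
So $\mu_y=P^s(y,\cdot)-c\pi$ is a nonnegative measure of mass $1-c$. Since $\pi(R^i)=0$, the lemma gives $R^{i+s}(y)=\int R^i\,d\mu_y$, and (5) follows.

(b) Suppose that no $p^0$ has constant error $\epsilon$. Given a Borel set $B$ with $\pi(B)=1/2$, take $p^0=(1+\epsilon-2\epsilon1_B)f$. Then
$$R^j=\epsilon\,(1-2P^j1_B).$$
Hence $\|R^j\|\le\epsilon$, with equality whenever $\inf P^j1_B=0$. This infimum must therefore be positive for some $j$. As $\pi$ has no atoms, we obtain:
$$\text{if }\pi(B)\ge\tfrac12,\text{ there are }t\text{ and }\delta>0\text{ with }P^t(x,B)\ge\delta\text{ for all }x.\tag{7}$$

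By (1), each iteration makes a move which is not an $a$-jump with probability at most $aM$. Choose $a>0$ with $taM<\delta$. From any state, the chain then has positive probability of reaching $B$ at time $t$ using only $a$-jumps and rejections. Thus
$$\text{every state is joined to }B\text{ by at most }t\text{ successive }a\text{-jumps}.\tag{8}$$

Fix $y$, and let $G_k$ be the set of states joined to $y$ by at most $k$ successive $(1/k)$-jumps. These sets increase. They are Lebesgue measurable, being projections of Borel sets. By (8), their union meets every Borel set of probability at least $1/2$, so it has probability greater than $1/2$.

Some $G_k$ therefore contains a Borel set $B$ with $\pi(B)\ge1/2$. Apply (8) to this $B$. Any two states are then joined, through $y$, by at most $2(t+k)$ jumps with $K\ge\min\{a,1/k\}$. This contradicts the hypothesis. □

**5. Two examples.** Holden's standing assumptions are that $\Omega$ is open and that $\int_{\Omega(y)}f\,dm_y$ is bounded and bounded away from zero. The printed converse says that, under these assumptions, the absence of a path system implies constant positive error for some $p^0$.

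Both examples below are full-dimensional, satisfy these assumptions, and have no path system. Both also satisfy (6), and hence (5), which rules out constant positive error. In the first, the paths cannot have a common length.

EXAMPLE 1. Let $\Omega=(0,1)\cup(2,4)$ and $f=1/3$. From each interval, propose a uniform point of the other. Every jump changes interval, so no single $s$ serves all pairs of states.

Proposals from $(0,1)$ are always accepted, and those from $(2,4)$ are accepted with probability $1/2$. From $(0,1)$, the law after two iterations has density $1/2$ on $(0,1)$ and $1/4$ on $(2,4)$. From $(2,4)$, it has density $1/4$ on both intervals, together with an atom. Hence $P^2(y,\cdot)\ge\frac34\pi$ for all $y$.

In the second example the generation function is positive everywhere. It refutes the remark in Holden (1996) that the standing assumptions allow the $b_j$ to be made positive.

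EXAMPLE 2. Let $\Omega=(-1,0)\cup(0,1)$ and $f=1/2$. Let $I(y)$ be the interval $[2^{-k},2^{1-k})$ that contains $|y|$. Define $q_0(\cdot\mid y)$ as the equal mixture of two uniform densities:

- on $-I(y)$ and on $I(y)$, if $y<0$;
- on $-I(y)$ and on $(0,1)$, if $y>0$.

Then $q_0(x\mid y)=q_0(y\mid x)$. Take
$$q(x\mid y)=\tfrac12\big(q_0(x\mid y)+|x|\big).$$

Accepted moves have density $\min\{q(x\mid y),q(y\mid x)\}\ge q_0(x\mid y)/2$. From any state, a $q_0$-step lands in $(0,1)$ with probability $1/2$. A second step is then uniform on $(0,1)$ with probability $1/2$, and a third step turns this uniform law into $\pi$. Hence $P^3(y,\cdot)\ge\pi/32$ for all $y$.

If $y<0$ and $|x|\notin I(y)$, then $K(x,y)\le q(y\mid x)/f(y)=|y|$. So for $-a<y<0$, all $a$-jumps from $y$ end in $I(y)\cup(-I(y))$, a set of probability at most $|y|$. Take $a=a_{s-1}$ and let $x^s=y\uparrow0$. This contradicts (2) if $s=1$, and (3) if $s>1$.

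**6. Sharper forms of the converse.** The first proposition identifies exactly when constant error occurs. It applies to proposals of any dimension and does not need $M<\infty$.

PROPOSITION 1. *Let $\epsilon\in(0,1]$. Some $p^0$ has constant error $\epsilon$ if and only if (6) fails for every $s$ and every $c>0$.*

PROOF. Condition (6) implies (5) and so excludes constant error. Conversely, if no $p^0$ has constant error $\epsilon$, then (7) holds. Its bound persists at all later times, since $P1=1$.

Fix $y$. Let $\varphi_k$ be the $\pi$-density of the absolutely continuous part of $P^{2k}(y,\cdot)$, and put $C_k=\{\varphi_k>0\}$. Let $N$ be a null set carrying all the singular parts. At every even time the chain lies in $N\cup\bigcup_kC_k$, so (7) forces $\pi(\bigcup_kC_k)>1/2$.

The sets $C_k$ increase up to null sets. Indeed, for $E=C_k\setminus(C_{k+1}\cup N)$ we have $0=P^{2k+2}(y,E)\ge\langle\varphi_k,P^21_E\rangle$. Therefore
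$$\pi(E)^2\le\langle P1_E,P1_E\rangle=\langle1_E,P^21_E\rangle=0.$$
So $B=\{\varphi_k\ge\eta\}$ has probability at least $1/2$ for some $k$ and $\eta>0$. By (7) and the lemma, for $g\ge0$,
$$P^{2k+t}g(y)\ge\eta\langle1_B,P^tg\rangle=\eta\langle P^t1_B,g\rangle\ge\eta\delta\,\pi(g).$$

Since $\pi P=\pi$, the sets $B_l=\{y:P^l(y,\cdot)\ge\pi/l\}$ therefore increase to $\Omega$. They are Borel, because the inequality can be tested on a countable generating algebra. Apply (7) to a $B_l$ of probability at least $1/2$. With the resulting $t$ and $\delta$, we get $P^{t+l}(x,\cdot)\ge(\delta/l)\pi$ for all $x$. □

The second proposition shows that, in full dimension, the examples exhibit the only two ways in which the printed converse can fail.

PROPOSITION 2. *In the full-dimensional case, assume that*

(i) *there are $a,b>0$ with $\pi\{x:K(x,y)\ge a\}\ge b$ for all $y$;*

(ii) *there is no Borel set $E$ with $K=0$ almost everywhere on both $E\times E$ and $E^c\times E^c$.*

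*If no path system exists, then for each $\epsilon\in(0,1]$ some $p^0$ has constant error $\epsilon$.*

Example 1 violates only (ii), and Example 2 violates only (i).

PROOF. It suffices to construct a path system from (7). Put $L=L^1=\min\{K,1\}$ and
$$L^{j+1}(x,y)=\int L^j(x,z)L(z,y)\,\pi(dz).$$
These functions take values in $[0,1]$. By (i), $\pi(L(\cdot,y))\ge\beta$ for some $\beta>0$ and all $y$.

Write $E\to F$ if $K=0$ almost everywhere on $E\times F^c$. If $E\to E$, then $P^t1_E=1_E$ almost everywhere for all $t$. Applying (7) to the larger of $E$ and $E^c$ shows that $\pi(E)$ is $0$ or $1$.

Fix $x$ and put $C_j=\{L^j(x,\cdot)>0\}$, so that $C_j\to C_{j+1}$. By symmetry, $K$ vanishes almost everywhere on $(C_j\setminus C_{j+2})\times\Omega$. Thus $C_j\setminus C_{j+2}$ is null by (i). Let $U$ and $V$ be the unions of the $C_j$ over even and odd $j$. Then $U\to V$ and $V\to U$, so each of $U\cup V$ and $U\cap V$ has probability $0$ or $1$. The former has probability $1$ by (i), and then so does the latter by (ii). Hence $\pi(C_{2k})\to1$.

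This holds for every $x$. By dominated convergence, there are $k$ and $\eta>0$ with $(\pi\times\pi)\{L^{2k}<\eta\}\le\beta^2/2$. For $s=2k+2$ and all $x,y$, it follows that
$$L^s(x,y)=\iint L(x,u)L^{2k}(u,v)L(v,y)\,\pi(du)\pi(dv)\ge\gamma,\qquad\gamma=\eta\beta^2/2.$$

Given $x^0$, put $\gamma_j=2^{j-s}\gamma$ and
$$D_j(z)=\{w:L^j(x^0,w)\ge\gamma_j,\ L(w,z)\ge\gamma_j\},\qquad1\le j\le s-1.$$
If $L^{j+1}(x^0,z)\ge\gamma_{j+1}$, splitting the defining integral over $D_j(z)$ and its complement gives $2\gamma_j\le\pi(D_j(z))+\gamma_j$. Downward induction from $z=x^s$ now yields (2) and (3), with $a_j=b_j=\gamma_j$ for $j\ge1$ and $a_0=\gamma_1$. □

**7. Closing remarks.** A path system is a sufficient condition for (6), with an explicit constant. It is not necessary, because it ignores rejections and requires the intermediate domains to be uniformly large. Condition (6) itself is necessary and sufficient for geometric convergence in the relative supremum norm from every initial density with bounded error. When it fails, the proof gives an initial density of constant error which equals $(1-\epsilon)f$ on a set of probability one half and $(1+\epsilon)f$ elsewhere.

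The theorem and Proposition 1 cover lower-dimensional proposals under the conventions of Section 2. No analogue of Proposition 2 is claimed for them.
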